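\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prox}{prox}

\title{\bf Deep unfolding as order-optimal iterative regularization on nonconvex data manifolds}
\author{Claude}
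\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Zhu, Cheng and Liang train an unfolded proximal gradient network together with an adversarial convex penalty and analyze it as an iterative regularization method. Their theorem assumes a convex data manifold, a push-forward identity for the law of every layer, and a unique solution on the manifold, and it gives no rate. We replace convexity by connectedness through paths of bounded length, drop the other two assumptions, and obtain the optimal rate. The penalty stays convex and the losses stay the same. The only change to the network is that it receives twice the measurement. We prove that the training problem has a solution, and that every solution learns an explicit convex envelope along its iterates, up to an error that vanishes as the depth grows and the training noise decreases. If the training measurements have full support, a discrepancy rule then gives the error bound $\omega(2\tau\delta)+O(\delta^2)$ for every image on the manifold and every perturbation of size $\delta$, down to a noise level that vanishes in the same limit. Here $\omega$ is a modulus of stability and $\tau>1$ is arbitrary. Without uniqueness, the error is the distance to the closed convex hull of the solutions on the manifold. We also treat inexact training and find the sharp mean rate of the unmodified network.
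\end{abstract}

\section{Introduction}

Accelerated MRI and sparse-view CT both ask for an image to be computed from too few measurements. Many images explain the same data, and small perturbations can be strongly amplified. Prior knowledge must therefore enter the reconstruction.

Regularization theory describes how to use such knowledge reliably \cite{EHN}. A variational method adds a penalty to the data misfit. An iterative method runs a descent scheme and stops it according to the noise level \cite{HNS}. In both cases one wants convergence as the noise disappears, preferably at the best rate that the prior knowledge allows.

Deep learning offers a way to take the penalty from data. Lunz et al.\ \cite{Lunz} train it to separate true images from poor reconstructions. They show that the distance to the data manifold $\M$ minimizes their loss if projecting the reconstructions onto $\M$ reproduces the law of the true images. Under this push-forward condition and convexity of $\M$, Heaton et al.\ \cite{Heaton} identify all minimizers of a modified loss on the support of the iterates. Convex adversarial penalties were introduced in \cite{ACR}. Wang et al.\ \cite{CLEAR} avoid the push-forward condition with a different loss, but keep convexity of $\M$ and uniqueness. Since only convex closed sets have convex distance functions, Shumaylov et al.\ \cite{CNC,WC} turn to weakly convex penalties. The limits obtained in \cite{WC} are critical points of the penalty on the solution set and need not be the true image.

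Unfolding instead turns the iteration itself into a deep neural network (DNN) \cite{GL}. Mukherjee et al.\ \cite{UAR} train such a network against a critic and prove well-posedness and distributional estimates. Recent work proves convergence of plug-and-play iterations by architectural design \cite{PP} and studies early stopping for denoiser-driven iterations \cite{BGJJ}. Our starting point is the work of Cui et al.\ \cite{Cui}, who jointly train a convex penalty and a DNN unfolded from proximal gradient descent (PGD). Their regularization theorem uses all three hypotheses above: convexity, the push-forward condition and uniqueness. To our knowledge, no worst-case error bound is available for such a trained network on a nonconvex manifold.

We prove such a bound. The main results are the following.
\begin{itemize}
\item The joint training problem has a solution, and we identify the penalty learned by every solution. Neither convexity of $\M$ nor the push-forward condition is needed (Theorem \ref{thm:pen}).
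\item When the measurement is doubled, every exactly trained network regularizes every image of $\M$, with an error of optimal order (Theorems \ref{thm:conv} and \ref{thm:reg}). If the problem is Lipschitz stable on $\M$, with any constant, a network with exact proximal modules stops after $O(\log(1/\delta))$ layers.
\item With inexact training the optimal order persists in the mean, on any compact manifold on which the forward operator is injective. The unmodified network also converges in the mean there, at the slower and sharp rate $\omega(\sqrt\sigma)$ in the noise level $\sigma$ (Theorem \ref{thm:mean} and Proposition \ref{pro:low}).
\end{itemize}

Several tools are borrowed. Doubling the measurement amounts to adding a concave quadratic to the penalty while the whole objective stays convex, as in convex--nonconvex regularization \cite{CNC}. Our envelope is a relative of the quadratic envelope \cite{Carlsson}. The descent estimate adapts \cite{BT,SLB}, and the layer count is a restart argument as in \cite{RA}. The chaining argument for Theorem \ref{thm:pen} is inspired by the uniqueness of Kantorovich potentials on connected supports \cite{San}.

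Section \ref{sec:bg} fixes the setting, and Section \ref{sec:main} states the results. Section \ref{sec:ex} contains examples and lower bounds, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Inverse Problems in Imaging}
Let $X,Y$ be separable real Hilbert spaces and let $A:X\to Y$ be linear with $\|A\|\le1$. We want to recover an image $x^\dag$ from $y^\delta$, where
\begin{equation}\label{ip}
Ax^\dag=y,\qquad \|y^\delta-y\|\le\delta .
\end{equation}
True images have a law $\PP_x$. As in \cite{Heaton}, the data manifold is its support, $\M=\supp\PP_x$. Throughout, $x^\dag\in\M$, the set $\M$ is compact, and $\|x\|\le R$ on $\M$ for some $R>0$. Let $B(x,r)$ denote the closed ball. Covering $\M$ by finitely many balls of radius $r/2$ centered in $\M$ shows that
\[
m(r):=\inf_{x\in\M}\PP_x(B(x,r))>0\qquad(r>0).
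\]

\subsection{Regularization Methods and Their Rates}
For $y\in A\M$ put
\[
C_y=\cconv\{x\in\M:Ax=y\}.
\]
If $x^\dag$ is the only solution in $\M$, then $\dist(x,C_y)=\|x-x^\dag\|$. A \emph{modulus at $y$} is a concave function $\omega:[0,\infty)\to[0,\infty)$, necessarily nondecreasing, such that
\begin{equation}\label{mod}
\dist(x,C_y)\le\omega(\|Ax-y\|)\qquad(x\in\M).
\end{equation}
There is always a modulus with $\omega(0+)=0$. Indeed, by compactness
\[
\omega_0(s)=\max\{\dist(x,C_y):x\in\M,\ \|Ax-y\|\le s\}
\]
tends to $0$ with $s$, and we may take $\omega(t)=\inf_{s>0}[\omega_0(s)+2Rt/s]$. If $A$ is injective on $\M$, maximizing also over $y$ gives a \emph{uniform modulus}, valid at every $y\in A\M$, with $\omega(0+)=0$.

The classical benchmark for a regularization method is an error of order $\omega(\delta)$; see \cite{EHN} and Proposition \ref{pro:low}(a). For nonconvex sets, the usual global guarantees for projected gradient descent require $A$ to be nearly isometric on the set \cite{Blu}. We assume nothing of this kind.

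\subsection{Unfolding Methods}
Fix a step size $0<\eta\le\min\{1,1/(2R)\}$ and a \emph{gain} $\kappa\in\{1,2\}$. Given a measurement $v\in Y$, the unfolded DNN of depth $K$ computes
\begin{equation}\label{net}
\xi_k=x_{k-1}-\eta A^*(Ax_{k-1}-\kappa v),\qquad x_k=\mathcal S_k(\xi_k),\qquad k=1,\dots,K.
\end{equation}
We write $x_k(v)$ when the input matters. The initial value $x_0(v)$ is a fixed continuous function with $\|x_0(v)\|\le R$. Examples are $0$ and a bounded pseudo-inverse followed by projection onto $B(0,R)$.

The network of \cite{Cui} is the case $\kappa=1$. Its modules $\mathcal S_k$ approximate the proximal map of a learned penalty with summable errors, and the analysis assumes:
\begin{itemize}
\item[(H1)] $\PP_x$ is concentrated on a compact convex set;
\item[(H2)] projecting the law of each layer onto that set gives $\PP_x$;
\item[(H3)] $x^\dag$ is the only solution of $Ax=y$ in that set.
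\end{itemize}
Under (H1) and (H2), the distance to the set minimizes the adversarial loss \cite[Theorem 3.3]{Cui}. Theorems 3.11(a) and 3.14 there take this distance as the penalty. They assert convergence to $x^\dag$ as $k\to\infty$ for clean data, and as $\delta\to0$ for the stopped iteration. The loss has other minimizers, for which convergence can fail beyond the trained depth (Example \ref{ex:depth}). A theorem about all trained networks must therefore keep $k\le K$ and let $K$ grow.

\section{Unfolded DNN on Nonconvex Data Manifolds}\label{sec:main}

From now on we write
\[
a=(\kappa-1)\eta,\qquad b=\kappa\eta,\qquad \bar\omega(t)=\omega(t)+\eta t^2 .
\]

\subsection{Training Procedure}
Let $\PP_y$ be the law of the training measurements. Their noise level is $\sigma\ge0$, meaning that there is a random pair $(\bx,\bv)$ with marginals $\PP_x,\PP_y$ and $\E\|\bv-A\bx\|^2\le\sigma^2$. Training uses only the two marginals. For clean data, $\supp\PP_y=A\M$. For independent nondegenerate Gaussian noise, however small, $\supp\PP_y=Y$.

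Let $\F$ be the set of nonnegative convex $1$-Lipschitz functions on $X$. As in \cite{Cui}, training couples two subproblems for the modules and a penalty $f\in\F$.

\medskip\noindent\textbf{Subproblem 1:} With $f$ fixed, each $\mathcal S_k(\xi_k)$ should minimize $\frac12\|\cdot-\xi_k\|^2+f$.

\medskip\noindent\textbf{Subproblem 2:} With the iterates fixed, $f$ should minimize
\begin{equation}\label{loss}
J(g)=\E\,g(\bx)-\frac1K\sum_{k=1}^K\E\,g(x_k(\bv)),\qquad g\in\F .
\end{equation}

Following \cite[Assumption 3.5]{Cui}, fix tolerances $\epsilon_k\ge0$ with $\sum_{k\ge1}\epsilon_k<\infty$.

\begin{definition}
A network with penalty $f\in\F$ is \emph{$\gamma$-trained} if
\begin{itemize}
\item[(i)] its modules are continuous, and $x_k(v)$ minimizes $\frac12\|\cdot-\xi_k(v)\|^2+f$ up to an additive error $\epsilon_k$, for all $v$ and $1\le k\le K$;
\item[(ii)] $J(f)\le J(g)+\gamma$ for all $g\in\F$.
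\end{itemize}
It is \emph{exactly trained} if $\gamma=0$. It has \emph{exact modules} if $\mathcal S_k=\prox_f$, in which case we take $\epsilon_k=0$.
\end{definition}

Under (i), $\|x_k-\xi_k\|\le1+\sqrt{2\epsilon_k}$. Hence $x_k(v)$ grows at most linearly in $v$, and \eqref{loss} is finite. Put
\begin{equation}\label{beta}
\beta_k=\frac1k\Big(2R+\sum_{j\le k}\sqrt{8\epsilon_j}\Big)^2+\sum_{k/2<j\le k}\epsilon_j,
\qquad \Delta=\beta_K+\gamma+3\eta\sigma^2 .
\end{equation}
For every $n$ we have $\sum_{j\le k}\sqrt{\epsilon_j}\le\sum_{j\le n}\sqrt{\epsilon_j}+(k\sum_{j>n}\epsilon_j)^{1/2}$, so $\beta_k\to0$. For exact modules, $\beta_k=4R^2/k$.

The following condition takes the place of convexity.

\begin{assumption}\label{as:path}
Any two points of $\M$ are joined by a continuous path in $\M$ whose image under $A$ has length at most $\ell$.
\end{assumption}

It holds for convex sets and for compact connected $C^1$ submanifolds. It also holds for star-shaped sets, such as sparse vectors or low-rank matrices in a ball, and for the image of a Euclidean ball under a Lipschitz generator.

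To describe the learned penalty, define the \emph{envelope} of a continuous function $\varphi$ on $\M$ by
\[
\widehat\varphi(x)=\sup\{g(x):\ g:X\to\mathbb R\text{ convex and $1$-Lipschitz},\ g\le\varphi\text{ on }\M\}.
\]
It is convex, $1$-Lipschitz and at least $\min_\M\varphi$. The map $\varphi\mapsto\widehat\varphi$ preserves order and commutes with adding constants. For $f\in\F$ we write $\widehat f$ for the envelope of $f|_\M$.

Let $f_\kappa\in\F$ be the envelope of $\frac a2\|A\cdot\|^2$. Thus $f_1=\dist(\cdot,\cconv\M)$, while $f_2$ depends on $A$. For a penalty $f$ we set
\begin{equation}\label{h}
f^*=\min_{x\in\M}\Big[f(x)-\frac a2\|Ax\|^2\Big],\qquad
h=f-\frac a2\|A\cdot\|^2-f^*,\qquad \theta=\max_\M h .
\end{equation}
Then $0\le h\le\theta$ on $\M$. Both $f^*$ and $\theta$ are determined by the values of $f$ on true images.

\begin{theorem}\label{thm:pen}
Let $\kappa\in\{1,2\}$.
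\begin{itemize}
\item[(a)] For every $K$ there is an exactly trained network with exact modules.
\item[(b)] Under Assumption \ref{as:path}, every $\gamma$-trained network satisfies
\[
\theta\le22(1+\ell)\,r\qquad\text{whenever } 0<r\le1\text{ and }\Delta\le r^2m(r).
\]
In particular, $\theta\to0$ as $\Delta\to0$, uniformly over all such networks.
\item[(c)] For every exactly trained network, every $v\in\supp\PP_y$ and $1\le k\le K$, the point $x=x_k(v)$ satisfies
\begin{equation}\label{cal}
f_\kappa(x)\le f(x)-f^*\le f_\kappa(x)+\theta .
\end{equation}
\end{itemize}
\end{theorem}

In the limit, the original network thus learns the distance to the convex hull of $\M$, whether or not (H2) holds. With gain $2$ it learns $f_2$. We will see that this convex function retains enough of the nonconvex geometry of $\M$ to solve \eqref{ip}.

\subsection{Testing Procedure}
For a measurement $v$ define
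\[
\Psi_v(x)=\frac b2\|Ax-v\|^2+h(x).
\]
Since $b-a=\eta$, this differs from $\frac\eta2\|Ax-\kappa v\|^2+f(x)$ by a constant. It is therefore convex, and \eqref{net} is inexact PGD for $\Psi_v$.

Fix $\tau>1$ and put
\begin{equation}\label{floor}
c=\frac b4(\tau^2-1),\qquad \delta_0=\sqrt{\frac{\max\{\theta,\beta_K\}}{c}},\qquad \bar\delta=\max\{\delta,\delta_0\}.
\end{equation}
At test time we compute $x_k^\delta=x_k(y^\delta)$ and stop at the first index $k=k_*\ge1$ with
\begin{equation}\label{stop}
\Psi_{y^\delta}(x_k^\delta)\le\frac b2\,\tau^2\bar\delta^2 .
\end{equation}
This is an adaptation of the discrepancy rule of \cite{Cui}. It does not use $\omega$. The same network serves all test noise levels, which need not match $\sigma$.

\subsection{Convergence and Regularity}
We first show that the rule stops within the trained depth, and that the threshold $\delta_0$ disappears as training improves.

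\begin{proposition}\label{pro:stop}
For every $\gamma$-trained network and all data as in \eqref{ip},
\[
k_*\le\min\{k:\beta_k\le c\bar\delta^2\}\le K .
\]
Under Assumption \ref{as:path}, $\delta_0\to0$ as $K\to\infty$ and $\sigma,\gamma\to0$, uniformly over all $\gamma$-trained networks. If moreover $m(r)\ge c_0r^d$ for $r\le1$ with $c_0>0$, the modules are exact and $\gamma+\sigma^2=O(1/K)$, then $\delta_0=O(K^{-1/(2d+4)})$.
\end{proposition}

The next theorem bounds the error of each layer.

\begin{theorem}\label{thm:conv}
Let $\kappa=2$ and let the network be exactly trained. Let $x^\dag\in\M$ and $y^\delta\in\supp\PP_y$ satisfy \eqref{ip}, and let $\omega$ be a modulus at $y$. Then
\begin{equation}\label{layer}
\dist(x_k^\delta,C_y)\le\bar\omega\Big(\sqrt{4\delta^2+2(\theta+\beta_k)/\eta}\Big),\qquad 1\le k\le K .
\end{equation}
Under Assumption \ref{as:path}, the left side therefore tends to $0$ as $k\to\infty$ and $\sigma,\delta\to0$, with any $K\ge k$. This includes clean data.
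\end{theorem}

Our main theorem concerns the stopped iteration.

\begin{theorem}\label{thm:reg}
Let Assumption \ref{as:path} and the hypotheses of Theorem \ref{thm:conv} hold.
\begin{itemize}
\item[(a)] The output satisfies
\begin{equation}\label{main}
\dist(x_{k_*}^\delta,C_y)\le\omega(2\tau\bar\delta)+4\eta\tau^2\bar\delta^2 .
\end{equation}
Hence $\dist(x_{k_*}^\delta,C_y)\to0$ as $K\to\infty$ and $\sigma,\delta\to0$, with no relation required between these limits. If $x^\dag$ is the only solution in $\M$, then $x_{k_*}^\delta\to x^\dag$. If $A$ is injective on $\M$, the convergence is uniform in $x^\dag$ and $y^\delta$.
\item[(b)] Suppose that the modules are exact, $\bar\delta\le1$ and $\omega(t)=Lt^\alpha$. Then
\[
k_*\le C\bar\delta^{\,2\alpha-2}\quad(0<\alpha<1),\qquad k_*\le C\log(2/\bar\delta)\quad(\alpha=1),
\]
where $C$ depends only on $L,\alpha,R,\eta,\tau$.
\end{itemize}
\end{theorem}

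\begin{remark}\label{rem:inf}
The bounds in these two theorems use exact training and the condition $y^\delta\in\supp\PP_y$ only through the first inequality in \eqref{cal}. Assumption \ref{as:path} serves only to make $\theta$ small. This has three consequences.
\begin{itemize}
\item[(i)] If the penalty is $f_2$ itself, then $\theta=0$ and \eqref{cal} holds on all of $X$. The bounds then hold for a single network of infinite depth, every compact $\M$, every $\delta>0$ and every $y^\delta$, with $\bar\delta=\delta$. This is the direct counterpart of the argument in \cite{Cui}, which likewise fixes the penalty.
\item[(ii)] The proof of Theorem \ref{thm:pen}(c) gives \eqref{cal} on all of $X$ whenever $f=\widehat f$. For such penalties, any $\gamma$ and any $y^\delta$ are allowed. An exactly trained network with exact modules can always be brought into this form. Indeed, $\widehat f\ge f$ with equality on $\M$ and at the training iterates, so replacing $f$ by $\widehat f$ changes neither those iterates nor the loss.
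\item[(iii)] In general, that proof gives $\E(\widehat f-f)(x_k(\bv))\le K\gamma$. If the maps $x_k(\cdot)$ are $\Lambda$-Lipschitz, averaging over a ball gives
\[
(\widehat f-f)(x_k^\delta)\le\zeta:=\inf_{r>0}\Big[2\Lambda r+\frac{K\gamma}{\PP_y(B(y^\delta,r))}\Big].
\]
Then \eqref{layer} holds for $\gamma>0$ with $\theta+\zeta$ in place of $\theta$.
\end{itemize}
\end{remark}

The last theorem deals with inexact training and with the original gain $\kappa=1$. Its first part needs no connectedness.

\begin{theorem}\label{thm:mean}
\begin{itemize}
\item[(a)] Let $A$ be injective on $\M$, with uniform modulus $\omega$, and put $t=\sqrt{2\Delta/\eta}$. Every $\gamma$-trained network satisfies
\[
\frac1K\sum_{k=1}^K\E\|x_k(\bv)-\bx\|\le
\begin{cases}
\bar\omega(t),&\kappa=2,\\[2pt]
\bar\omega\big(\sqrt{t^2+3Rt}\big),&\kappa=1.
\end{cases}
\]
\item[(b)] Let $\kappa=1$, let $\M$ be convex, and let the network be exactly trained. For $x^\dag,y^\delta,\omega$ as in Theorem \ref{thm:conv},
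\[
\dist(x_{k_*}^\delta,C_y)\le\omega(2\tau\bar\delta+\rho)+\rho,\qquad \rho=\tfrac\eta2\tau^2\bar\delta^2 .
\]
\end{itemize}
\end{theorem}

By convexity of the norm, (a) also bounds the mean error of the average of the layers. With exact modules, $K\ge\sigma^{-2}$ and $\gamma\le\sigma^2$, the two rates are $\omega(\sigma)$ and $\omega(\sqrt\sigma)$.

\section{Examples and Comparative Results}\label{sec:ex}
Throughout this section, $X=\mathbb R^2$, $Y=\mathbb R$ and $A(u,w)=u$.

\subsection{The Roles of Depth and Gain}
\begin{example}[The restriction $k\le K$ is needed]\label{ex:depth}
Let $\M=\{x^\dag\}$ with $x^\dag=(0,K)$. Take clean data, $x_0=0$, $f(u,w)=|w-K-1|$ and exact modules. Then $x_k=(0,\min\{k,K+1\})$. For $k\le K$ we have $f(x_k)-f(x^\dag)=\|x_k-x^\dag\|$, so $f$ minimizes \eqref{loss}. All of (H1)--(H3) hold, yet the iterates converge to $(0,K+1)\ne x^\dag$. Thus \cite[Theorem 3.11(a)]{Cui} does not hold for an arbitrary minimizer of the loss.
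\end{example}

\begin{example}[The gain is needed]
Let $\M=\{(u,u^2-\frac12):|u|\le1\}$, $x^\dag=(0,-\frac12)$, $y^\delta=0\in\supp\PP_y$ and $x_0=0$. Consider any exactly trained network with exact modules and $\kappa=1$. Since $x_0\in\cconv\M$, convexity gives $\Psi_0(x_0)\le\theta$. By \eqref{cal} and the one-step estimate \eqref{step},
\[
0\le\Psi_0(x_1)\le\theta-\tfrac12\|x_1\|^2 .
\]
So the rule stops at $k_*=1$, with an error of at least $\frac12-\sqrt{2\theta}$. This lower bound tends to $\frac12$ as training improves. Theorem \ref{thm:reg} therefore fails for $\kappa=1$, although $A$ is injective on $\M$.
\end{example}

\subsection{Optimality of the Rates}
\begin{proposition}\label{pro:low}
Let $\omega\ge0$ be concave, with $\omega(0+)=0$ and $\omega(s)\ge2s$ on $[0,2]$.
\begin{itemize}
\item[(a)] For $0<\delta\le1$ there is a segment $\M$ with uniform modulus $\omega$ on which every reconstruction method has worst-case error at least $\omega(2\delta)/2$.
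\item[(b)] Let $N$ be a sufficiently large integer and $\sigma=(2N)^{-2}$. There is a pair $(\bx,\bv)$ with $R=1$, uniform modulus $\omega$ and $|\bv-A\bx|\le\sigma$ that has the following property. For every $K$, some exactly trained network with exact modules, $\kappa=1$ and $x_0(\bv)=A^\dag\bv$ satisfies
\[
\E\|x_k(\bv)-\bx\|\ge\omega(\sqrt\sigma)/8\qquad(1\le k\le K).
\]
\end{itemize}
\end{proposition}

Part (a) is the classical two-point argument. Since $\omega(2\tau\delta)\le\tau\omega(2\delta)$, the leading term of \eqref{main} is optimal within a factor $2\tau$ for $\delta\ge\delta_0$, over the class of manifolds with modulus $\omega$. Part (b) shows that the square root in Theorem \ref{thm:mean}(a) cannot be removed.

\section{Conclusion}\label{sec:con}
A convex penalty does not restrict an unfolded network to convex data manifolds. Once the measurement is doubled, the joint training of \cite{Cui} drives the penalty, along its iterates, to a convex envelope adapted to the forward operator. The resulting network is an iterative regularization method of optimal order.

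The results have limits. As in \cite{Cui}, they concern population losses over the whole class $\F$. Finite samples and restricted architectures enter only through $\gamma$ and $\epsilon_k$. We do not prove that a particular optimizer finds a trained network, and we give no bound on the size of its modules. The dependence of $\delta_0$ on $K$ is not claimed to be sharp. These questions, and numerical tests of the doubled measurement, remain open.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection*{Three lemmas}
The first lemma compares inexact PGD with an arbitrary point, which need not be a minimizer.

\begin{lemma}\label{lem:desc}
Fix $v\in Y$ and $u\in X$, and let the iterates \eqref{net} have proximal errors at most $\epsilon_j$. Both $\Psi_v(x_k)-\Psi_v(u)$ and $\frac1k\sum_{j=1}^k\Psi_v(x_j)-\Psi_v(u)$ are at most
\[
\frac1k\Big(\|x_0-u\|+\sum_{j\le k}\sqrt{8\epsilon_j}\Big)^2+\sum_{k/2<j\le k}\epsilon_j .
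\]
This holds for any $x_0\in X$. If $\|x_0\|\le R$ and $u\in\M$, the bound is at most $\beta_k$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_v$. Up to an additive constant, $\frac12\|w-\xi_j\|^2+f(w)$ equals
\[
\Phi(w)=\Psi(w)+\tfrac12\|w-x_{j-1}\|^2-\tfrac\eta2\|A(w-x_{j-1})\|^2 .
\]
Thus $\Phi$ is $1$-strongly convex and $\Psi\le\Phi\le\Psi+\frac12\|\cdot-x_{j-1}\|^2$. Let $\tilde x_j$ be its minimizer. Then $\|x_j-\tilde x_j\|\le\sqrt{2\epsilon_j}$, and $\Phi(x_j)\le\Phi(w)-\frac12\|w-\tilde x_j\|^2+\epsilon_j$ for all $w$. Hence
\begin{equation}\label{step}
\Psi(x_j)-\Psi(w)\le\tfrac12\|x_{j-1}-w\|^2-\tfrac12\|\tilde x_j-w\|^2+\epsilon_j .
\end{equation}

Set $u_0=u$. Let $u_j=x_j$ if $\Psi(x_j)<\Psi(u_{j-1})$, and $u_j=u_{j-1}$ otherwise. Put
\[
d_j=\Psi(x_j)-\Psi(u_j),\qquad V_j=\Big(\|x_j-u_j\|^2+2\sum_{i=1}^jd_i\Big)^{1/2},
\]
and note that $d_j\ge\max\{0,\Psi(x_j)-\Psi(u)\}$. In the first case $d_j=0$ and $V_j\le V_{j-1}$. In the second case, the triangle inequality and \eqref{step} with $w=u_{j-1}$ give
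\[
V_j\le\Big(\|\tilde x_j-u_{j-1}\|^2+2\sum_{i=1}^jd_i\Big)^{1/2}+\sqrt{2\epsilon_j}
\le(V_{j-1}^2+2\epsilon_j)^{1/2}+\sqrt{2\epsilon_j}\le V_{j-1}+\sqrt{8\epsilon_j}.
\]
Therefore $2\sum_{j\le k}d_j\le V_k^2\le(\|x_0-u\|+\sum_{j\le k}\sqrt{8\epsilon_j})^2$, which proves the bound for the average.

There are at least $k/2$ integers in $(k/2,k]$, so one of them satisfies $d_j\le V_k^2/k$. Taking $w=x_{i-1}$ in \eqref{step} at step $i$ gives $\Psi(x_i)\le\Psi(x_{i-1})+\epsilon_i$. Summing over $j<i\le k$ proves the bound for $x_k$.
\end{proof}

For $y\in A\M$, and with $a=(\kappa-1)\eta$ as before, define
\[
H_\kappa=f_\kappa-\frac a2\|A\cdot\|^2,\qquad G_{\kappa,y}=H_\kappa+\frac a2\|A\cdot-y\|^2 .
\]

\begin{lemma}\label{lem:env}
We have $H_\kappa=0$ on $\M$, and for all $w\in X$, $v\in Y$,
\begin{equation}\label{G}
0\le G_{\kappa,y}(w)\le H_\kappa(w)+\frac b2\|Aw-v\|^2+\eta\|v-y\|^2 .
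\end{equation}
If $\omega$ is a modulus at $y$ and $t>0$, there is $\mu>0$, depending only on $\omega,t,\eta$, such that
\begin{equation}\label{err}
\dist(w,C_y)\le\bar\omega(t)+\mu\Big(G_{2,y}(w)-\frac\eta2t^2\Big)\qquad(w\in X).
\end{equation}
\end{lemma}

\begin{proof}
The function $l(w)=\frac a2\|Aw\|^2-\frac a2\|Aw-y\|^2$ is affine, with Lipschitz constant at most $aR\le\frac12$. It lies below $\frac a2\|A\cdot\|^2$. Hence $l\le f_\kappa$, that is, $G_{\kappa,y}\ge0$. For $w\in\M$, the choice $y=Aw$ gives $H_\kappa(w)\ge0$, and the reverse inequality holds by the definition of $f_\kappa$. The upper bound in \eqref{G} follows from
\[
\tfrac a2\|Aw-y\|^2\le a\|Aw-v\|^2+a\|v-y\|^2,\qquad a\le b/2\le\eta .
\]

Now let $\kappa=2$. Let $p\ge0$ be the right derivative of $\omega$ at $t$, and put $\mu=2+p/(\eta t)$. For $s\ge0$, concavity and $2t(s-t)\le s^2-t^2$ give
\[
\omega(s)\le\omega(t)+p(s-t)\le\omega(t)-\frac{pt}2+\frac{\mu\eta}2s^2 .
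\]
The function
\[
g(w)=l(w)+\frac1\mu\Big(\dist(w,C_y)-\omega(t)+\frac{pt}2\Big)
\]
is convex and $1$-Lipschitz. By \eqref{mod} and the preceding inequality with $s=\|Aw-y\|$, it satisfies $g\le\frac\eta2\|A\cdot\|^2$ on $\M$. Thus $g\le f_2$ on $X$, which reads
\[
\dist(w,C_y)\le\omega(t)-\frac{pt}2+\mu G_{2,y}(w).
\]
This is \eqref{err}, because $\mu\eta t^2/2=\eta t^2+pt/2$.
\end{proof}

Let $\bz=x_\iota(\bv)$, where $\iota$ is uniform on $\{1,\dots,K\}$ and independent of $(\bx,\bv)$. Then $J(g)=\E g(\bx)-\E g(\bz)$. Define a continuous nonnegative function on $\M$ by
\[
q(x)=\max_{u\in\M}\big[h(x)-h(u)-b\|Ax-Au\|^2\big].
\]
The next lemma combines the two subproblems.

\begin{lemma}\label{lem:train}
Every $\gamma$-trained network satisfies $\E\,G_{\kappa,A\bx}(\bz)+\E\,q(\bx)\le\Delta$.
\end{lemma}

\begin{proof}
We have $f-f_\kappa=h-H_\kappa+f^*$, and $H_\kappa=0$ on $\M$. So $J(f)\le J(f_\kappa)+\gamma$ means
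\[
\E H_\kappa(\bz)\le\E h(\bz)-\E h(\bx)+\gamma .
\]
Together with \eqref{G}, this gives
\[
\E\,G_{\kappa,A\bx}(\bz)\le\E\Psi_\bv(\bz)-\E h(\bx)+\gamma+\eta\sigma^2 .
\]
For each value of $(\bx,\bv)$, Lemma \ref{lem:desc} and $\frac b2\|Au-\bv\|^2\le b\|Au-A\bx\|^2+b\|A\bx-\bv\|^2$ yield
\[
\frac1K\sum_{k=1}^K\Psi_\bv(x_k(\bv))\le\min_{u\in\M}\Psi_\bv(u)+\beta_K
\le h(\bx)-q(\bx)+b\|A\bx-\bv\|^2+\beta_K .
\]
Take expectations and use $b+\eta\le3\eta$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:pen}}
\begin{proof}
(a) We use the following case of Ky Fan's inequality \cite{Fan}. Let $\mathcal K$ be a nonempty compact convex subset of a Banach space. Let $\phi:\mathcal K\times\mathcal K\to\mathbb R$ be continuous, concave in its second argument and zero on the diagonal. Then some $f\in\mathcal K$ satisfies $\phi(f,g)\le0$ for all $g\in\mathcal K$.

Since the envelope preserves order and commutes with constants,
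\[
\sup_X|\widehat\varphi-\widehat\psi|\le\max_\M|\varphi-\psi| .
\]
By the Arzel\`a--Ascoli theorem, the envelopes of the $1$-Lipschitz functions $\varphi:\M\to[0,2R]$ therefore form a compact subset of the translated Banach space $f_1+C_b(X)$. Their closed convex hull $\mathcal K$ is compact by Mazur's theorem, and $\mathcal K\subset\F$.

For $f\in\mathcal K$, let $x_k^f$ be the iterates with modules $\prox_f$, and let $J_f$ be the corresponding loss \eqref{loss}. Adding the strong convexity inequalities of two proximal problems gives
\[
\|\prox_f\xi-\prox_g\xi\|^2\le2\|f-g\|_\infty .
\]
Gradient steps and proximal maps are nonexpansive, so $\|x_k^f(v)-x_k^g(v)\|\le k\sqrt{2\|f-g\|_\infty}$ for all $v$. Hence $\phi(f,g)=J_f(f)-J_f(g)$ is continuous, and it is affine in $g$. Ky Fan's inequality provides $f\in\mathcal K$ that minimizes $J_f$ over $\mathcal K$.

Finally, let $g\in\F$ and $\varphi=g|_\M-\min_\M g$. Then $\widehat\varphi\in\mathcal K$, and $\widehat\varphi\ge g-\min_\M g$ on $X$ with equality on $\M$. Thus $J_f(f)\le J_f(\widehat\varphi)\le J_f(g)$.

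\smallskip
(b) Lemma \ref{lem:train} and \eqref{G} give $\E q(\bx)\le\Delta\le r^2m(r)$. So every ball $B(w,r)$ with $w\in\M$ contains a point of $\M$ at which $q\le r^2$.

Let $x,x'\in\M$ and $n=\lfloor\ell/r\rfloor+1$. By Assumption \ref{as:path} there are points $w_0=x,w_1,\dots,w_n=x'$ in $\M$ with $\|A(w_i-w_{i-1})\|\le r$. Choose $u_i\in\M\cap B(w_i,r)$ with $q(u_i)\le r^2$. The definition of $q$ and $b\le2$ give
\[
h(u_{i-1})-h(u_i)\le q(u_{i-1})+b(3r)^2\le19r^2 .
\]
Since $aR\le\frac12$, the function $h$ is $\frac32$-Lipschitz on $\M$. Therefore
\[
h(x)-h(x')\le3r+19nr^2\le3r+19(\ell+r)r\le22(1+\ell)r .
\]
Now let $x$ maximize and $x'$ minimize $h$ on $\M$.

\smallskip
(c) We have $\widehat f\in\F$ and $\widehat f\ge f$, with equality on $\M$. Hence
\[
\frac1K\sum_{k=1}^K\E(\widehat f-f)(x_k(\bv))=J(f)-J(\widehat f)\le\gamma .
\]
If $\gamma=0$, each of the continuous nonnegative functions $v\mapsto(\widehat f-f)(x_k(v))$ vanishes on $\supp\PP_y$. On $\M$ we have $\frac a2\|A\cdot\|^2\le f-f^*\le\frac a2\|A\cdot\|^2+\theta$. Taking envelopes gives $f_\kappa\le\widehat f-f^*\le f_\kappa+\theta$ on all of $X$, and \eqref{cal} follows.
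\end{proof}

\subsection*{The proof of Proposition \ref{pro:stop}}
\begin{proof}
Lemma \ref{lem:desc} with $u=x^\dag$ gives
\begin{equation}\label{up}
\Psi_{y^\delta}(x_k^\delta)\le\frac b2\delta^2+\theta+\beta_k .
\end{equation}
By \eqref{floor}, both $\theta$ and $\beta_K$ are at most $c\bar\delta^2$. Whenever $\beta_k\le c\bar\delta^2$, the right side of \eqref{up} is at most $(\frac b2+2c)\bar\delta^2=\frac b2\tau^2\bar\delta^2$. This proves the bound on $k_*$.

The convergence of $\delta_0$ follows from Theorem \ref{thm:pen}(b). For the rate, take $r=(\Delta/c_0)^{1/(d+2)}$ there and note that $\Delta=O(1/K)$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:conv}}
\begin{proof}
The first inequality in \eqref{cal} says that $H_2(x_k^\delta)\le h(x_k^\delta)$. By \eqref{G},
\begin{equation}\label{cert}
G_{2,y}(x_k^\delta)\le\Psi_{y^\delta}(x_k^\delta)+\eta\delta^2 .
\end{equation}
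Here $b=2\eta$, so \eqref{up} gives $G_{2,y}(x_k^\delta)\le2\eta\delta^2+\theta+\beta_k$. Apply \eqref{err} with $t^2=4\delta^2+2(\theta+\beta_k)/\eta$ to obtain \eqref{layer}. For the convergence, use Theorem \ref{thm:pen}(b) and a modulus with $\omega(0+)=0$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:reg}}
\begin{proof}
Write $\Psi=\Psi_{y^\delta}$. Let $1\le k\le K$ and $s\ge\bar\delta$. If $\Psi(x_k^\delta)\le\eta\tau^2s^2$, then \eqref{cert} gives $G_{2,y}(x_k^\delta)\le\frac\eta2(2\tau s)^2$. By \eqref{err},
\begin{equation}\label{imp}
\Psi(x_k^\delta)\le\eta\tau^2s^2\quad\Longrightarrow\quad\dist(x_k^\delta,C_y)\le\bar\omega(2\tau s).
\end{equation}

(a) Take $k=k_*$ and $s=\bar\delta$ to get \eqref{main}. Proposition \ref{pro:stop} gives $\bar\delta\to0$. The convergence statements follow by choosing a modulus, or a uniform modulus, with $\omega(0+)=0$.

\smallskip
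(b) Put $e_k=\Psi(x_k^\delta)-\eta\bar\delta^2-\theta$. The continuous convex function $\Psi$ is at most $\eta\bar\delta^2+\theta$ on $\{x\in\M:Ax=y\}$, and hence on $C_y$. Apply Lemma \ref{lem:desc} from the starting point $x_k^\delta$, with $u$ its nearest point in $C_y$. This gives
\begin{equation}\label{restart}
e_{k+n}\le\dist(x_k^\delta,C_y)^2/n .
\end{equation}
Suppose $k\ge1$ and $e_k\le cs^2$ with $s\ge\bar\delta$. Then $\Psi(x_k^\delta)\le(\eta+2c)s^2=\eta\tau^2s^2$. By \eqref{imp} and \eqref{restart},
\[
e_{k+n}\le c(s/2)^2\qquad\text{for }n=\Big\lceil\frac{4\bar\omega(2\tau s)^2}{cs^2}\Big\rceil .
\]
Let $I=\lceil\log_2(1/\bar\delta)\rceil$ and $s_i=2^i\bar\delta$, so that $1\le s_I<2$. By \eqref{restart} started at $x_0$, we have $e_k\le cs_I^2$ for $k=\lceil4R^2/c\rceil$. After $I$ halvings we reach $e_k\le c\bar\delta^2$, which implies \eqref{stop}. Hence
\[
k_*\le\Big\lceil\frac{4R^2}c\Big\rceil+\sum_{i=1}^I\Big\lceil\frac{4\bar\omega(2\tau s_i)^2}{cs_i^2}\Big\rceil .
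\]
If an index in this argument exceeds $K$, the bound still holds because $k_*\le K$. Since $s_i<2$, the $i$th summand is at most a constant times $s_i^{2\alpha-2}$. Summing proves both estimates.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:mean}}
\begin{proof}
(a) Here $C_{A\bx}=\{\bx\}$, and the constant $\mu$ in \eqref{err} does not depend on $\bx$. Taking expectations in \eqref{err} shows that, for $s>0$,
\[
\E\,G_{2,A\bx}(\bz)\le\frac\eta2s^2\quad\Longrightarrow\quad\E\|\bz-\bx\|\le\bar\omega(s).
\]
For $\kappa=2$, Lemma \ref{lem:train} gives the premise with $s=t$.

For $\kappa=1$, Lemma \ref{lem:desc} with $u=\bx$ gives
\[
-J(f)+\tfrac\eta2\E\|A\bz-\bv\|^2\le\tfrac\eta2\sigma^2+\beta_K .
\]
Since $J(f)\le J(g)+\gamma$ and $\E\|A\bz-A\bx\|^2\le2\E\|A\bz-\bv\|^2+2\sigma^2$, it follows that
\[
-J(g)+\tfrac\eta4\E\|A\bz-A\bx\|^2\le\Delta=\tfrac\eta2t^2\qquad(g\in\F).
\]
The choice $g=0$ gives $\E\|A\bz-A\bx\|\le\sqrt2\,t$. The choice $g=f_2$, together with $f_2(\bx)=\frac\eta2\|A\bx\|^2$, then gives
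\[
\E\,G_{2,A\bx}(\bz)=-J(f_2)-\eta\,\E\langle A\bx,A\bz-A\bx\rangle
\le\tfrac\eta2t^2+\sqrt2\,\eta Rt\le\tfrac\eta2(t^2+3Rt).
\]

(b) Let $x=x_{k_*}^\delta$. Since $f_1=\dist(\cdot,\M)$, inequalities \eqref{cal} and \eqref{stop} give
\[
\dist(x,\M)+\tfrac\eta2\|Ax-y^\delta\|^2\le\rho .
\]
The nearest point $x'\in\M$ therefore satisfies $\|x-x'\|\le\rho$ and $\|Ax'-y\|\le2\tau\bar\delta+\rho$. Apply \eqref{mod} to $x'$.
\end{proof}

\subsection*{The proof of Proposition \ref{pro:low}}
\begin{proof}
(a) Choose $x_+$ with $Ax_+=\delta$ and $\|x_+\|=\omega(2\delta)/2$, and let $\M=[-x_+,x_+]$. Two points of $\M$ whose first coordinates differ by $s\le2\delta$ are at distance $s\,\omega(2\delta)/(2\delta)\le\omega(s)$. The measurement $y^\delta=0$ is compatible with both $\pm x_+$, and any output is at distance at least $\|x_+\|$ from one of them.

\smallskip
(b) Put $t=1/(2N)=\sqrt\sigma$ and $\lambda=\omega(t)/4$, and take $N$ so large that $\lambda\le\frac12$. Let $u_j=-\frac12+(j-\frac12)t$ for $1\le j\le2N$. Define $(\bx,\bv)$ as follows:
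\begin{itemize}
\item with probability $t/2$ for each $j$, take $\bx=(u_j,(-1)^j\lambda)$ and $\bv=u_j$;
\item with probability $1/4$ for each sign, take $\bx=(\pm1,0)$ and $\bv=\pm(1-\sigma)$.
\end{itemize}
The first coordinates of two distinct points of $\M$ differ by some $s\in[t,2]$. Their distance is at most $s+2\lambda\le\omega(s)$, so $\omega$ is a uniform modulus.

Take $f=0$ and $\mathcal S_k=\prox_0=\mathrm{Id}$. Then $x_k(\bv)=(\bv,0)$ for all $k$, and the mean error is at least $\lambda/2=\omega(\sqrt\sigma)/8$. It remains to show that $J(g)\ge0=J(f)$ for every $g\in\F$.

Let $\varphi=g(\cdot,0)$, let $\varphi'$ be its right derivative, and put $D=\varphi'(\frac12)-\varphi'(-\frac12)$. The midpoint of the points with indices $2i-1$ and $2i$ is $(\bar u_i,0)$, where $\bar u_i=u_{2i}-t/2$. By convexity,
\[
g(u_{2i-1},-\lambda)+g(u_{2i},\lambda)\ge2\varphi(\bar u_i)
\ge\varphi(u_{2i-1})+\varphi(u_{2i})-\frac t2\big[\varphi'(u_{2i})-\varphi'(u_{2i-1})\big].
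\]
The brackets sum to at most $D$, so these points contribute at least $-t^2D/4$ to $J(g)$. The two remaining points contribute
\[
\tfrac14\big[\varphi(1)-\varphi(1-\sigma)+\varphi(-1)-\varphi(-1+\sigma)\big]\ge\sigma D/4 .
\]
Since $\sigma=t^2$, the total is nonnegative.
\end{proof}

\end{document}
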